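# From average guarantees to every typical task

Claude

*Autonomous unpublished manuscript*

## Motivation

A guarantee on average leaves room for a small set of failures. If the AI is computable, this set is effectively small, so it contains only atypical data.

Universal AIs are not computable, and for them this argument breaks down. Solomonoff's predictor has small expected error, yet it fails to converge on some sequence that passes every effective randomness test.

Milovanov shows that MDL avoids this failure in next-bit prediction, with an exponential bound on the error. He also raises a general question: can an AI keep the performance of an ordinary one while avoiding severe failures on typical tasks?

*Milovanov, Prediction and MDL for infinite sequences, UAIASI talk, 9 November 2026; see also arXiv:2005.03467.*

## Challenge

Suppose some AI, of any computational power, has a quantitative guarantee for every environment program. Is there an AI that **keeps this guarantee** and also **meets it on each individual typical task**?

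We prove that there is, for every lower semicomputable loss.

- **A general transfer** (Theorem 6). Randomness deficiency takes the place of the confidence parameter. The extra cost is the logarithm of the length of the environment's program. The new AI is limit computable. It is deterministic for convex losses and randomized otherwise.
- **The main theorem behind it** (Theorem 5). Every nonempty effectively closed set of oracles carries one distribution that almost surely preserves the randomness of each Martin-Löf random sequence.
- **Prediction** (Theorem 7). One predictor dominates Solomonoff's prior and obeys his error bound, with the same leading constant, on every random sequence.
- **Reinforcement learning** (Theorem 8). One randomized agent is asymptotically optimal on every random seed of every computable environment.
- **Sharpness** (Theorem 9). Neither the logarithm nor the randomization can be removed.

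## Sources and predictors

A source is a probability measure $P$ on $\Omega=\{0,1\}^{\mathbb N}$. Its next-bit probability is $p(x)=P(x1)/P(x)$. We write $\lambda$ for the fair coin, ML for Martin-Löf, and $\log$ for $\log_2$.

A source is computable if some program approximates $P(x)$ to any requested precision. Let $k=K(P)$ be the least length of a self-delimiting program doing so.

A predictor $h$ maps strings to $[0,1]$. Its total error along $\omega$ is

$$L_h(\omega,P)=\sum_{n\ge0}\big(h(\omega_{1:n})-p(\omega_{1:n})\big)^2 .$$

Fix a universal lower semicomputable semimeasure $M$ with $M\ge 2^{-K(P)}P$ for all computable $P$. Solomonoff's predictor is $m(x)=M(x1)/(M(x0)+M(x1))$. The $P$-ML-random sequences are those with finite

$$D(\omega\mid P)=\max\Big\{0,\ \sup_n\log\frac{M(\omega_{1:n})}{P(\omega_{1:n})}\Big\}.$$

## Earlier results on prediction

**Theorem 1 (Solomonoff, 1978).** For computable $P$, we have $\mathbb E_PL_m\le\frac{\ln2}{2}\,k$.

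**Theorem 2 (Lattimore–Hutter, 2015).** For each universal mixture, there is a $\lambda$-ML-random sequence along which $m$ does not tend to $1/2$.

Hutter and Muchnik had proved such a failure for a particular $M$. They also built non-universal predictors that converge on all random sequences. Their quantitative bound is exponential in $D$ and doubly exponential in $k$.

**Theorem 3 (from Milovanov's talk).** MDL over all computable measures has total error $O(2^{2k+D})$. For an effectively listed class closed under mixtures, MDL with complexity weight $\alpha>1$ has error $O((k+D)^2)$, with $k$ measured in that class.

*Solomonoff, IEEE Trans. Inf. Theory 24 (1978). Lattimore–Hutter, Theoret. Comput. Sci. 588 (2015). Hutter–Muchnik, arXiv:0708.2319. Milovanov's talk, Theorems 6 and 7.*

## Tasks and typical seeds

A **task** is a pair $(y,r)$. The string $y$ is a program for the environment, and the seed $r\in\Omega$ lists the environment's coin tosses. Whether a task is typical will not depend on the AI.

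We use the expectation-bounded tests of Levin and Gács. There is a lower semicomputable function $t^A(r\mid y)\ge 1/2$ of an oracle $A\in\Omega$, a string $y$ and a seed $r$ with two properties.

**(T1)** $\int t^A(r\mid y)\,d\lambda(r)\le1$ for all $A$ and $y$.

**(T2)** For each lower semicomputable $T(A,y,r)\ge0$ there is a constant $c_T$ such that, for every pair $(A,y)$,

$$\int T(A,y,r)\,d\lambda(r)\le1\quad\Longrightarrow\quad T(A,y,r)\le c_T\,t^A(r\mid y)\ \text{ for all }r.$$

To obtain it, enumerate all $T$, starting with the constant $1$. Stop each approximation at $(A,y)$ before its integral exceeds $1$, and sum with weights $2^{-i}$.

Write $t(r\mid y)$ when the oracle is $000\ldots$. The **deficiency** of the task is $d(r\mid y)=\log t(r\mid y)$. It is finite exactly when $r$ is ML-random. Likewise, $t^A(r\mid y)$ is finite exactly when $r$ is ML-random relative to $A$.

*Bienvenu–Gács–Hoyrup–Rojas–Shen, Algorithmic tests and randomness with respect to a class of measures (2011).*

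## Why the usual basis theorem is not enough

The failures of a noncomputable AI form a randomness test only relative to that AI. So we would like to choose an AI that, viewed as an oracle, makes no random seed look nonrandom.

A set is *effectively closed*, or $\Pi^0_1$, if its complement is the union of a computably enumerable list of basic open sets.

**Theorem 4 (Downey–Hirschfeldt–Miller–Nies; Reimann–Slaman).** If $\mathcal C\subseteq\Omega$ is nonempty and effectively closed, each ML-random $r$ is ML-random relative to some $A\in\mathcal C$.

Higuchi, Hudelson, Simpson and Yokoyama extend this to countably many seeds at once. In both results the oracle is chosen after the seeds. An AI has to be chosen first.

*Downey et al., Relativizing Chaitin's halting probability (2005), Proposition 7.4. Reimann–Slaman, arXiv:0802.2705. Higuchi et al., arXiv:1311.0724, Corollary 4.9.*

## One distribution works for every seed

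A measure is *limit computable* if its cylinder probabilities are limits of uniformly computable rational sequences. Solomonoff's forecasts are also of this kind.

**Theorem 5 (main theorem).** Let $\mathcal C\subseteq\Omega$ be nonempty and effectively closed. There are a limit computable probability measure $\mu$ on $\mathcal C$ and a constant $c$ such that, for **every** $y$ and **every** $r$,

$$\int\sqrt{t^A(r\mid y)}\;d\mu(A)\ \le\ c\sqrt{(|y|+1)\,t(r\mid y)} .$$

In particular, each ML-random sequence is ML-random relative to $\mu$-almost every $A$.

## Proof idea: build the distribution and the test together

We keep a provisional distribution and, for each $y$, a function $g_y$ that bounds the part of the left side enumerated so far. When new constraints appear, we move to the nearest point of a Hilbert space that satisfies them.

**1. The functions only go up.** This makes their limit lower semicomputable, however the distribution moves.

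**2. They cannot go far.** Any one oracle in $\mathcal C$ gives a point satisfying all the constraints. Projection never increases the distance to that point, even though we cannot compute it.

This controls a weighted sum over all $y$. To control each $y$ separately, we restart $g_y$ whenever its norm gets large, and double its weight.

*The distance argument is Fejér monotonicity; see Bauschke–Borwein, SIAM Review 38 (1996). Raising the price of an overloaded constraint is familiar from online packing and covering; see Azar–Bhaskar–Fleischer–Panigrahi, SODA 2013.*

## Proof of the main theorem: four steps

Let $C_s\subseteq\{0,1\}^s$ be the levels of a computable tree whose infinite paths form $\mathcal C$. Choose computable nonnegative rationals $f_s(\sigma,y,r)$, defined for $|\sigma|=s$ and depending only on the first $s$ bits of $r$, such that

$$f_s(A_{1:s},y,r)\ \nearrow\ \sqrt{t^A(r\mid y)} .$$

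Write $\|\cdot\|$ for the norm of $L^2(\lambda)$. For a probability measure $\nu$ on $\mathcal C$, put

$$F^\nu_y(r)=\int\sqrt{t^A(r\mid y)}\,d\nu(A).$$

Jensen's inequality, Fubini's theorem and (T1) give $\|F^\nu_y\|\le1$.

**States.** A state $z=(v,g)$ consists of a real number $v(\sigma)$ for each string $\sigma$ and a function $g_y\in L^2(\lambda)$ for each string $y$. Given weights $w_y>0$, the squared distance between states is

$$\Delta(z,z')=\sum_\sigma2^{-|\sigma|-1}\big(v(\sigma)-v'(\sigma)\big)^2+\sum_yw_y\|g_y-g'_y\|^2 .$$

The states of finite norm form a Hilbert space. Initially $w_y=2^{-2|y|-1}$, so the weights sum to $1$. At any moment only finitely many weights will have been changed, so the set of states stays the same.

Let $Z_s$ be the set of states such that:

- the numbers $v(\sigma)$, $|\sigma|\le s$, are the prefix probabilities of a distribution on $C_s$;
- $g_y\ge\sum_{|\sigma|=s}v(\sigma)f_s(\sigma,y,\cdot)$ whenever $|y|\le s$.

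This set is closed and convex. If $\nu$ is a probability measure on $\mathcal C$ and $u_y\ge F^\nu_y$ are functions of uniformly bounded norm, then

$$(\nu,u)\in Z_s\quad\text{for all }s. \tag{1}$$

**Construction.** Start from $z=0$. Stage $s=0,1,2,\ldots$ runs the following loop.

- **Project.** Replace $z$ by the nearest point of $Z_s$, using the current weights.
- **Reset.** If some $y$ has $\|g_y\|>3$, take the first such $y$, set $g_y=0$, double $w_y$, and project again. Otherwise end the stage.

We check that this is effective. By induction, during stage $s$ we have $v(\sigma)=0$ for $|\sigma|>s$ and $g_y=0$ for $|y|>s$. The other data are rational, and each $g_y$ depends only on the first $s$ bits of $r$.

Indeed, projection leaves unconstrained coordinates unchanged. For any admissible new $v'$, the best choice of $g'_y$ with $|y|\le s$ is

$$g'_y=\max\Big\{g_y,\ \sum_{|\sigma|=s}v'(\sigma)f_s(\sigma,y,\cdot)\Big\}. \tag{2}$$

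So projection minimizes a strictly convex rational quadratic function over a nonempty finite-dimensional rational polyhedron. The minimizer is rational and can be found by examining the faces.

We regard each $g_y$ as a step function defined at every $r$. By (2), projections never decrease it.

**1. There are few resets.** We use two facts about a comparison state $z^\circ=(\nu,u)$ as in (1).

**(P)** A projection does not increase $\Delta(z,z^\circ)$. This holds because $z^\circ$ lies in the closed convex set onto which we project.

**(R)** If $\|u_y\|\le1$, a reset of $y$ with old weight $w$ lowers $\Delta(z,z^\circ)$ by at least $2w$. The term for $y$ is at least $w(3-1)^2=4w$ before the reset, and at most $2w$ after it.

Take any probability measure $\nu$ on $\mathcal C$, for example a point mass, and let $z^\circ=(\nu,F^\nu)$. At the start $\Delta(z,z^\circ)\le2$. A reset adds $w$ to the total weight and removes at least $2w$ from this nonnegative quantity. Hence, at all times,

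$$\sum_yw_y\le2. \tag{3}$$

So $y$ is reset at most $2|y|+2$ times. Stage $s$ resets only strings of length at most $s$, and therefore terminates. Let $(v_s,(g_{y,s})_y)\in Z_s$ be the state at its end.

**2. We obtain a test without an oracle.** Put $G_y=\sup_sg_{y,s}$. This function is lower semicomputable uniformly in $y$.

The resets of $y$ cut the sequence $(g_{y,s})_s$ into at most $2|y|+3$ runs. Within a run the functions are nondecreasing in $s$ and have norm at most $3$. By monotone convergence, the supremum of a run has norm at most $3$. Thus

$$\int G_y^2\,d\lambda\le9(2|y|+3)\le27(|y|+1).$$

Applying (T2) to $G_y^2/(27(|y|+1))$ gives a constant $c$ with

$$G_y(r)\le c\sqrt{(|y|+1)\,t(r\mid y)}\quad\text{for all }y,r. \tag{4}$$

**3. A cluster point satisfies the bound.** Choose a subsequence along which $v_s(\sigma)$ converges for every $\sigma$. The limits define a probability measure $\mu$. It gives mass $1$ to each level $C_n$, so $\mu(\mathcal C)=1$.

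After the last reset of $y$, the functions $g_{y,s}$ increase to a limit $g_y^\infty\le G_y$ of norm at most $3$. For $s\ge\max\{n,|y|\}$ and every $r$,

$$\sum_{|\sigma|=n}v_s(\sigma)f_n(\sigma,y,r)\ \le\ \sum_{|\sigma|=s}v_s(\sigma)f_s(\sigma,y,r)\ \le\ g_{y,s}(r).$$

Let $s\to\infty$ along the subsequence, and then let $n\to\infty$. This gives

$$F^\mu_y(r)\le g_y^\infty(r)\le G_y(r)\quad\text{for all }y,r. \tag{5}$$

Together, (4) and (5) prove the inequality.

**4. The whole sequence converges.** Fix $\varepsilon>0$. By (3), there is a finite set $E$ of strings outside which the final weights sum to less than $\varepsilon$. Put $u_y=g_y^\infty$ for $y\in E$ and $u_y=F^\mu_y$ otherwise. By (5), the state $z^*=(\mu,u)$ satisfies (1).

After the last reset of a member of $E$, facts (P) and (R) show that $\Delta(z,z^*)$ never increases. Evaluate it at the ends of the stages in our subsequence.

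- The sum over $\sigma$ tends to $0$ by dominated convergence, since level $n$ contributes at most $2^{-n}$.
- The terms with $y\in E$ tend to $0$, since $g_{y,s}\nearrow g_y^\infty$ in $L^2$.
- The remaining terms total at most $(3+1)^2\varepsilon$.

Consequently, along **all** stages,

$$\limsup_s\sum_\sigma2^{-|\sigma|-1}\big(v_s(\sigma)-\mu(\sigma)\big)^2\le16\varepsilon .$$

As $\varepsilon$ is arbitrary, $v_s(\sigma)\to\mu(\sigma)$ for each $\sigma$. So $\mu$ is limit computable. ∎

## The random oracle barely helps compression

**Corollary.** For the same $\mu$ and every finite string $x$, prefix complexity satisfies

$$\int2^{(K(x)-K^A(x))/2}\,d\mu(A)=O(1).$$

For example, let $\mathcal C$ be the set of complete consistent extensions of Peano arithmetic. For each $x$, with probability $99\%$, the sampled theory shortens the description of $x$ by at most a constant independent of $x$.

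**Proof.** Effectively assign disjoint cylinders $U_x$ to the strings $x$. The function equal to $2^{-K^A(x)}/\lambda(U_x)$ on each $U_x$, and to $0$ elsewhere, has integral at most $1$. Apply (T2) and Theorem 5 with empty $y$, square, and average over $r\in U_x$:

$$\Big(\int2^{-K^A(x)/2}\,d\mu\Big)^2\le O(1)\int_{U_x}t(r\mid y)\,d\lambda(r).$$

The last integral is lower semicomputable and has sum at most $1$ over $x$. By the coding theorem it is $O(2^{-K(x)})$. ∎

## Every guarantee has a safe version

A **strategy** is a table $h\in[0,1]^{\mathbb N}$. It may list forecasts, decisions, or action probabilities for all histories. It need not be computable.

A **loss** is a lower semicomputable function $\ell(h,y,r)\in[-\infty,\infty]$. Thus a large loss can be confirmed by a finite computation. Call the loss *convex* if $2^{\ell/2}$ is convex in $h$. This holds whenever $\ell$ itself is convex in $h$.

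A strategy **has the guarantee at $y$** if

$$\int2^{\ell(h,y,r)}\,d\lambda(r)\le1. \tag{G}$$

The usual guarantees for a nonnegative lower semicomputable cost can be put in this form. Below, $b$ is positive and upper semicomputable.

- For a bound $\mathbb E[\mathrm{cost}]\le b(y)$, take $\ell=\log(\mathrm{cost}/b(y))$.
- For bounds $\Pr[\mathrm{cost}>b(y,j)]\le2^{-j}$, $j\ge1$, take $\ell=\sup\{j-2\log(j+1):\mathrm{cost}>b(y,j)\}$.

**Theorem 6 (safe AI).** Let $\mathcal S$ be a nonempty effectively closed set of strategies. There is a limit computable distribution $\mu$ on $\mathcal S$, with limit computable mean $\bar h$, for which the following holds.

For each loss $\ell$ there is a constant $c$. Suppose all members of $\mathcal S$ have the guarantee at $y$. Let $r$ be any ML-random seed, and put

$$B=d(r\mid y)+\log(|y|+1)+c .$$

1. For all $j\ge0$, we have $\mu\{h:\ell(h,y,r)>B+2j\}\le2^{-j}$. In particular, the loss is finite almost surely.
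2. If the loss is convex, then $\bar h$ has the guarantee at $y$, and $\ell(\bar h,y,r)\le B$.

If $\mathcal S$ is convex, then $\bar h\in\mathcal S$.

**Proof.** Read an oracle $A$ as a table $\varphi(A)$ of binary expansions. The map $\varphi:\Omega\to[0,1]^{\mathbb N}$ is computable and onto. Apply Theorem 5 to $\mathcal C=\varphi^{-1}(\mathcal S)$, and let $\mu$ be the image of the resulting measure. The coordinates of $\bar h$ are integrals of computable continuous functions, so they are limit computable.

By (T2), $2^{\ell(\varphi(A),y,r)}\le O(1)\,t^A(r\mid y)$ for all $A\in\mathcal C$. Theorem 5 therefore gives

$$\int2^{\ell(h,y,r)/2}\,d\mu(h)\le2^{B/2}.$$

Markov's inequality gives part 1. For part 2, apply Jensen's inequality to the lower semicontinuous convex functions $2^{\ell/2}$ and $2^\ell$. Finally, a compact convex set contains the mean of every distribution on it. ∎

**Conclusion.** Suppose a single ordinary AI satisfies (G) for all $y$. Let $\mathcal S$ consist of all strategies that do. This set is nonempty, and it is effectively closed because the integral in (G) is lower semicomputable.

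Theorem 6 now meets both parts of the challenge. Every sampled strategy keeps the original guarantee, and every typical task gets its own bound. Any further effectively closed property of the ordinary AI can be added to $\mathcal S$.

*For a computable strategy, the passage from expected to individual bounds is just (T2). Compare Hutter–Muchnik, Lemma 13.*

## From seeds to observed sequences

To apply Theorem 6 to prediction, we express deficiency in terms of the data. When a formula refers to the source computed by $y$, we run the evident approximation algorithm for all $y$. Its behavior on invalid programs is irrelevant by (T2).

Fix a shortest program $y$ for $P$. The test construction with $P$ in place of $\lambda$ gives a universal test $t_P(\omega\mid y)$ with $\mathbb E_Pt_P\le1$. Its domination constants do not depend on $y$. Put

$$d(\omega\mid P)=\max\{0,\log t_P(\omega\mid y)\}.$$

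Then $\mathbb E_P2^{d}\le2$, so $d$ is bounded by a constant on most sequences.

Let $I_x\subseteq[0,1]$ be the usual arithmetic coding intervals. Thus $I_x$ is closed, has length $P(x)$, and splits into $I_{x0}$ and $I_{x1}$. Say that $r$ *produces* $x$ if $0.r$ lies strictly between the endpoints of $I_x$. This event is effectively open and has probability $P(x)$.

**Lemma 1 (standard).** Let $\omega$ be $P$-ML-random.

1. Some seed $r$ produces all prefixes of $\omega$ and has $d(r\mid y)\le d(\omega\mid P)+O(1)$.
2. $d(\omega\mid P)\le k+D(\omega\mid P)+O(1)$.

**Proof.** Put $T(\omega)=\sup_n\min\{t(r\mid y):0.r\in I_{\omega_{1:n}}\}$. By compactness, $T$ is lower semicomputable, and $T(\omega)=t(r\mid y)$ for some $r$ with $0.r$ in all these intervals.

The minima are nondecreasing in $n$, and each has $P$-expectation at most $\int t\,d\lambda\le1$. Hence $T\le O(1)\,t_P$. This $r$ is therefore ML-random, so $0.r$ is not one of the computable endpoints. This proves part 1.

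For part 2, the semimeasure $\nu(x)=\int_{x\Omega}t_P\,dP$ is lower semicomputable given $y$, so $\nu\le O(2^k)M$. By lower semicontinuity, $t_P(\omega\mid y)\le\sup_n\nu(\omega_{1:n})/P(\omega_{1:n})$. ∎

## Solomonoff's bound holds on every random sequence

For a predictor $h$, let $H(x)$ be the product of the probabilities it assigns to the successive bits of $x$.

**Theorem 7.** There is a deterministic, limit computable predictor $h$ such that:

1. $H(x)\ge M(x)$ for every string $x$;
2. for every computable $P$ and every $P$-ML-random $\omega$,

$$L_h(\omega,P)\le\frac{\ln2}{2}\,k+O\big(\sqrt{k\delta}+\delta\big),\qquad\delta=d(\omega\mid P)+\log(k+1).$$

In particular, $L_h=O(k+D)$. No predictor satisfies part 2 with a smaller leading constant.

This is consistent with Theorem 2 because $H$ is not lower semicomputable.

**Proof.**

**1. The allowed predictors.** Let $\mathcal S=\{h:H(x)\ge M(x)\text{ for all }x\}$. It contains $m$. It is effectively closed because $M$ is lower semicomputable. It is convex because $\log H(x)$ is concave in $h$. We take the predictor $\bar h\in\mathcal S$ from Theorem 6.

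**2. Their common guarantee.** For $p,q\in[0,1]$ and $0<\theta<1$,

$$S:=p^{1-\theta}q^\theta+(1-p)^{1-\theta}(1-q)^\theta\le e^{-2\theta(1-\theta)(p-q)^2}. \tag{6}$$

To see this, assume $S>0$ and put $u=p^{1-\theta}q^\theta/S$. Pinsker's inequality gives

$$\begin{aligned}-\ln S&=(1-\theta)\,\mathrm{KL}(u\|p)+\theta\,\mathrm{KL}(u\|q)\\&\ge2(1-\theta)(u-p)^2+2\theta(u-q)^2\ \ge\ 2\theta(1-\theta)(p-q)^2 .\end{aligned}$$

Let $h\in\mathcal S$, and let $L^{(n)}$ be the error of its first $n$ forecasts. By (6),

$$\big(H(\omega_{1:n})/P(\omega_{1:n})\big)^\theta\,e^{2\theta(1-\theta)L^{(n)}}$$

is a $P$-supermartingale starting at $1$. If $y$ is a program for $P$, then $H\ge2^{-|y|}P$. Therefore

$$\mathbb E_P\,e^{2\theta(1-\theta)L_h}\le2^{\theta|y|}.$$

Let $L(h,y,r)$ be the sum of $(h(x)-p(x))^2$ over all $x$ produced by $r$. Using $\theta=1/N$, define

$$\ell(h,y,r)=\sup_{N\ge2}\Big[\frac{2(N-1)}{N^2\ln2}\,L(h,y,r)-\frac{|y|}{N}-2\log N\Big].$$

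This is a convex loss. Every $h\in\mathcal S$ has the guarantee at every valid $y$, since $\int2^\ell\,d\lambda\le\sum_{N\ge2}N^{-2}<1$.

**3. The individual bound.** Take a shortest $y$ and the seed from Lemma 1. Theorem 6 gives, for all integers $N\ge2$,

$$L_{\bar h}(\omega,P)\le\frac{\ln2}{2}\cdot\frac N{N-1}\Big(k+N\big(\delta+2\log N+O(1)\big)\Big).$$

Choose $N=2+\lfloor\sqrt{k/\delta}\rfloor$. Then $\log N=O(\delta)$, $k/(N-1)\le\sqrt{k\delta}$, and $N\delta\le2\delta+\sqrt{k\delta}$. This proves the bound. Lemma 1 gives $\delta=O(k+D)$.

**4. The constant is optimal.** Choose a coin uniformly from those with biases $\frac12+i4^{-n}$, $0\le i<2^n$. Each has complexity at most $n+O(\log n)$. The Bayes predictor minimizes the average squared error.

The infinite sample determines the coin almost surely. So the average total KL error of this predictor equals the entropy $n\ln2$ of the choice. In this range of biases, $\mathrm{KL}(p\|q)\le(2+o(1))(p-q)^2$.

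Thus every predictor has expected error at least $(1-o(1))\frac{\ln2}2n$ on one of these coins. Since $\mathbb E_Pd=O(1)$, the remainder in part 2 has expectation $o(n)$. ∎

*The supermartingale follows Vovk, On a randomness criterion (1987). Inequality (6) is Pinsker's inequality for Rényi divergence; see Gilardoni, IEEE Trans. Inf. Theory 56 (2010).*

## Agents can learn on every random seed

We now let the AI act on its environment. This application uses the non-convex part of Theorem 6.

Fix finite sets of actions and percepts, each of size at most $q$. Each percept carries a rational reward in $[0,1]$. Fix a rational discount $0<\gamma<1$.

A policy $\pi$ gives action probabilities after each history. An environment $\nu$ gives percept probabilities after each history and action. Let $V^\pi_\nu(x)\in[0,1]$ be the normalized discounted value after history $x$, and put

$$\mathrm{gap}^\pi_\nu(x)=\sup_{\pi'}V^{\pi'}_\nu(x)-V^\pi_\nu(x).$$

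Write $x_s$ for the history after $s$ steps. Cohen, Catt and Hutter constructed a policy with $\mathrm{gap}(x_s)\to0$ almost surely in every computable environment. Their probability includes the environment's coins. We fix those coins.

A program $y$ computes each percept from the seed and the actions so far. Call it *proper* if, for each action string, it returns a percept for almost every seed. Proper programs define exactly the computable environments. They halt on every ML-random seed, because each non-halting set is effectively closed and null.

**Theorem 8.** There is a limit computable distribution $\mu$ on policies with the following property. For every proper program, with environment $\nu$, and **every** ML-random seed,

$$\mathrm{gap}^\pi_\nu(x_s)\to0$$

with probability $1$ over $\pi\sim\mu$ and the actions drawn by $\pi$.

First we need an ordinary agent with a computable bound. As in the agent of Cohen, Catt and Hutter, it explores when exploration could change its beliefs.

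**Lemma 2.** There is a computable function $b(i,j)$ with the following property. For any list of environments $\nu_1,\nu_2,\ldots$, some policy satisfies, for all $i,j\ge1$,

$$\Pr_{\nu_i}\big[\mathrm{gap}^\pi_{\nu_i}(x_s)>1/j\text{ for more than }b(i,j)\text{ times }s\big]\le2^{-j}.$$

**Proof.**

**1. The policy.** Let $\xi=\sum_i2^{-i}\nu_i$, and let $\rho_i(x)$ be the posterior weight of $\nu_i$. For an $n$-step continuation $z$, write $\nu(z\mid x)$ for the probability of its percepts given its actions.

Call $x$ *$n$-uncertain* if, for some $i\le n$ and some $n$-step $z$,

$$\rho_i(x)\,\big|\nu_i(z\mid x)-\xi(z\mid x)\big|>(4q)^{-n}.$$

By Bayes' rule, the left side equals $\xi(z\mid x)\,|\rho_i(xz)-\rho_i(x)|$. A term with zero weight is read as zero.

Let $N_s$ be the least $n$ such that some $x_u$ with $s-n<u\le s$ is $n$-uncertain. Put $N_s=\infty$ if there is none. At time $s$, explore with probability $1/N_s$ by taking a uniformly random action. Otherwise follow a fixed policy $\pi_\xi$ that is $\xi$-optimal after every history.

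**2. Uncertain times are rare.** If $x_s$ is $n$-uncertain, every action has probability at least $1/(nq)$ during the next $n$ steps. Hence

$$\mathbb E_\xi\Big[\sum_{i\le n}\big(\rho_i(x_{s+n})-\rho_i(x_s)\big)^2\,\Big|\,x_s\Big]\ge(nq)^{-n}(4q)^{-2n}.$$

Under $\xi$, each $\rho_i$ is a martingale in $[0,1]$, so $\sum_s\mathbb E_\xi(\rho_i(x_{s+n})-\rho_i(x_s))^2\le n$. The expected number of $n$-uncertain times is therefore at most $\beta_n=n^2(nq)^n(4q)^{2n}$ under $\xi$, and at most $2^i\beta_n$ under $\nu_i$.

**3. Bad times are rare.** Now work under $\nu_i$. Take the least $n\ge i+j+1$ with $2^{1-n}+3\gamma^n+2/n\le1/j$. Call $s$ *bad* if $x_s$ is $n$-uncertain or

$$\Pr\big[N_u\le n^2\text{ for some }u\in[s,s+n)\ \big|\ x_s\big]>1/n .$$

The expected number of $u$ with $N_u\le n^2$ is at most $2^i\sum_{l\le n^2}l\beta_l$. So the expected number of bad times is at most

$$\beta=2^i\Big(\beta_n+n^2\sum_{l\le n^2}l\beta_l\Big).$$

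Put $b(i,j)=2^{j+1}\beta$. There are more than $b(i,j)$ bad times with probability at most $2^{-j-1}$.

Also, $1/\rho_i(x_s)$ is a nonnegative supermartingale starting at $2^i$. Thus $\rho_i$ ever falls below $2^{-n}$ with probability at most $2^{i-n}\le2^{-j-1}$.

**4. At other times the gap is small.** Suppose $s$ is not bad and $\rho_i(x_s)\ge2^{-n}$. Then $|\nu_i(z\mid x_s)-\xi(z\mid x_s)|\le(2q)^{-n}$ for all $n$-step $z$. Under any policy, the two laws of the next $n$ steps differ by at most $2^{-n}$ in total variation.

So the two values of any policy differ by at most $2^{-n}+\gamma^n$, and $\pi_\xi$ has gap at most twice this. Our policy explores during the next $n$ steps with probability at most $1/n+n/n^2=2/n$. Its gap is therefore at most $2^{1-n}+3\gamma^n+2/n\le1/j$. ∎

**Proof of Theorem 8.** List all programs as $y_1,y_2,\ldots$. Turn $y_i$ into an environment $\nu_i$ by using a default percept whenever its computation returns none. This completion need not be effective, and it does not change the environment of a proper program.

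Halting computations give lower bounds on the probabilities $\nu_i(x)$. Subtracting the lower bounds for the other percept strings from $1$ gives upper bounds. If $y_i$ is proper, both converge to the true values.

Call $x$ *$j$-certified* if interval arithmetic proves $\nu_i(x)>0$ and $\mathrm{gap}^\pi_{\nu_i}(x)>1/j$. The calculation may use these bounds, approximations to $\pi$, and any finite horizon $n$ with tail error $\gamma^n$. This is an effectively open condition on $\pi$. It is always sound. For proper $y_i$ it holds at every history of positive probability whose gap exceeds $1/j$.

Run $\pi$ on the task $(y_i,r)$. Let $E_j$ be the event that the run visits more than $b(i,j)$ $j$-certified histories before any computation fails to return a percept. Put

$$T(\pi,y_i,r)=\sum_{j\ge1}\Pr[E_j],$$

where the probability is over the actions alone. This function is lower semicomputable.

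The policy from Lemma 2 has $\int T\,d\lambda\le\sum_j2^{-j}=1$ for every program. Apply Theorem 6 to $\ell=\log T$ and the set of all policies with this guarantee.

Fix a proper program and an ML-random seed. For $\mu$-almost every $\pi$, we get $T<\infty$. By Borel–Cantelli, almost surely only finitely many $E_j$ occur.

All computations in the run halt. Each history reached has positive probability, since it uses only finitely many seed bits. So, for all large $j$, the gap exceeds $1/j$ only finitely often. ∎

*Cohen–Catt–Hutter, A strongly asymptotically optimal agent in general environments, arXiv:1903.01021.*

## Randomization and the logarithm are both necessary

Call a loss *attainable* if some strategy has the guarantee at every $y$.

**Theorem 9.**

1. There is an attainable loss for which every single strategy has infinite loss on some ML-random seed.
2. There is an attainable convex loss with the following property. For every distribution on strategies and every $n\ge1$, some task with $|y|=n$ and $d(r\mid y)\le1$ causes loss at least $\log n-2$ with probability at least $1/2$.

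**Proof of 1.** Let $\mathcal S\subseteq\{0,1\}^{\mathbb N}$ be a nonempty effectively closed set of ML-random sequences. For $h\notin\mathcal S$, set $\ell=\infty$. For $h\in\mathcal S$, let $2^\ell$ be the length of the common prefix of $h$ and $r$.

This loss is lower semicomputable. For $h\in\mathcal S$, the expected length is $\sum_{n\ge1}2^{-n}=1$, but the loss is infinite at the random seed $r=h$.

**Proof of 2.** Given $n$, put $a=\lceil\log n\rceil$ and choose disjoint cylinders $U_1,\ldots,U_n$ of measure $2^{-a}$. Run a knockout tournament, with a fixed bracket, among the $2^n$ strings of length $n$.

A match in round $i$ begins when both players are known. It ends when we discover that one player $y$ has $t(r\mid y)>2$ throughout $U_i$, and that player wins. By compactness, such discoveries can be enumerated.

A champion would have $\int t(r\mid y)\,d\lambda\ge2n2^{-a}>1$, contrary to (T1). So some match begins and never ends.

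A strategy has one coordinate for each match of each tournament. This coordinate divides a unit charge between the two sides. If the round-$i$ match of $y$ begins and $r\in U_i$, set

$$2^{\ell(h,y,r)}=2^a\cdot(\text{the share of }y\text{ in that match})^2 .$$

In all other cases set $2^\ell=0$. This loss is lower semicomputable, and $2^{\ell/2}$ is affine in $h$.

Consider a strategy that puts the whole charge of each finished match on its loser. Every player is then charged in at most one match, so (G) holds for all $y$.

Now take any distribution on strategies, and a match that begins in some round $i$ and never ends. One of its two players, $y$, receives at least half the charge with probability at least $1/2$. Since the match never ends, some $r\in U_i$ has $t(r\mid y)\le2$. On this task the loss is at least $a-2$ with probability at least $1/2$. ∎

So the term $\log(|y|+1)$ in Theorem 6 is optimal up to an additive constant. It follows that the factor $|y|+1$ in Theorem 5 is optimal up to a constant factor.

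*The tournament adapts the load-balancing lower bound of Azar–Naor–Rom, The competitiveness of on-line assignments, J. Algorithms 18 (1995).*

## Open questions

**1. When can the logarithm be dropped?**

Theorem 9 rules this out in general. For which natural tasks does a bound hold with no dependence on the size of the environment? Such a bound could extend to noncomputable sources.

**2. When is a deterministic safe AI enough?**

Convexity is sufficient. Is there a weaker condition that covers model selection, where the AI must choose one explanation and cannot average several?
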